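# Adversarial Channels with O(1)-Bit Feedback: A Counterexample to the Claimed Capacity, with Short Proofs of Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender transmits $n$ symbols over a $q$-ary channel in which an adversary may change $pn$ symbols and erase $rn$ symbols. The receiver may return a constant number of noiseless bits. Ruzomberka, Jang, Love and Poor stated a formula for the zero-error capacity of this channel for all $q$, $p$ and $r$. We show that their theorem is false, so it has no proof at full strength. For every $q$, the capacity is strictly below the formula whenever $2p+r<(q-1)/q$ and $p$ exceeds an explicit threshold. At $q=2$, $p=1/5$, $r=0$, the formula exceeds $0.175$ and the capacity is below $0.167$.

We also give short, self-contained proofs of the parts that we can retain. The formula is always an upper bound, and it is exact when $p=0$ or $2p+r\ge (q-1)/q$. It is achievable with full feedback. With $O(1)$ bits we achieve a smaller rate, which is positive whenever $2p+r<(q-1)/q$. In that range the exact capacity remains open for $p>0$.

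## I. Introduction

How much must a receiver say in order to help a sender overcome worst-case noise? Shannon [2] showed that feedback can raise the zero-error capacity of a channel, but he allowed the receiver to report everything. Here the receiver may report only a few bits.

Alice sends a message to Bob using $n$ symbols from an alphabet of size $q\ge2$. An adversary changes at most $pn$ of them and erases at most $rn$. During the transmission Bob returns at most $B$ noiseless bits, and at the end he must decode correctly in every case. Let $C^{O(1)}_q(p,r)$ be the supremum of the rates achievable with some $B$ independent of $n$. Let $C^{\rm full}_q(p,r)$ be the corresponding supremum when Alice learns every received symbol.

### A. Binary Adversarial Error Channels with Feedback

Berlekamp [3] and Zigangirov [4] determined $C_2^{\rm full}(p,0)$. It meets the Hamming bound for small $p$ and is positive exactly when $p<1/3$. Without feedback the threshold for positive rate is $1/4$ [10]. Gupta, Guruswami and Zhang [5] showed that $\Theta(\log n)$ feedback bits are necessary and sufficient for positive rate at any fixed $p\in(1/4,1/3)$.

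### B. The Claimed Capacity with O(1)-Bit Feedback

Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and put
$$\theta=\frac{q-1}{q},\qquad \beta=1-\frac{2p+r}{\theta}.$$
For $u,e\ge0$ define
$$D(u,e)=\begin{cases}u\,\bigl(1-H_q(e/u)\bigr),& e<\theta u,\\ 0,&\text{otherwise.}\end{cases}$$
The main theorem of Ruzomberka, Jang, Love and Poor [1, Theorem 1] asserts that $C_q^{O(1)}(p,r)$ always equals
$$F_q(p,r)=\begin{cases}\displaystyle\min_{\bar p\in[0,p]}D\bigl(\beta+2\bar p/\theta,\ \bar p\bigr),&\beta>0,\\[1mm] 0,&\beta\le0.\end{cases}\tag{1}$$
The quantity $\beta+2\bar p/\theta$ is called $\alpha(\bar p)$ in [1]. The upper bound in this assertion is true, but the lower bound is false.

### C. Results & Discussion

One theorem gives both the converse of [1] and the counterexample. Write $J(\rho)=2\rho-\rho^2/\theta$.

**Theorem 1 (Upper Bound).** *Let $q\ge2$ and $p,r\in[0,1]$. Let $\rho\in[0,\theta]$, and let $\sigma_1,\sigma_2,\sigma_3\ge0$ sum to $1$. If*
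$$\sigma_1\rho+\sigma_2J(\rho)\le p,\tag{2}$$
$$2\sigma_1\rho+\sigma_2J(\rho)+\sigma_3\theta\le 2p+r,\tag{3}$$
*then $C_q^{O(1)}(p,r)\le(\sigma_1+\sigma_2)\bigl(1-H_q(\rho)\bigr)$.*

As in [1], let $p^*$ be the unique solution in $(0,\theta/2)$ of
$$p^*(1-p^*)^{\frac{q+1}{q-1}}=(q-1)\,q^{-\frac{2q}{q-1}}.\tag{4}$$
The function $F_q(p,0)$ equals $1-H_q(p)$ for $p\le p^*$ and then falls linearly to zero at $p=\theta/2$ (Appendix A).

**Corollary 1.1 (Converse and Counterexample).** *For all $q\ge 2$ and $p,r\in[0,1]$,*
$$C_q^{O(1)}(p,r)\le F_q(p,r).$$
*The inequality is strict whenever $2p+r<\theta$ and $p>(1-r/\theta)\,p^*$.*

The proof is in Appendix B. For $r=0$, the corollary says that the formula fails throughout the interior of its linear part, for every alphabet size.

Two binary instances can be checked directly. Here $r=0$ and $p^*=0.0803\ldots$

| $p$ | $(\sigma_1,\sigma_2,\sigma_3)$ | $\rho$ | left side of (2) | left side of (3) | bound of Theorem 1 | $F_2(p,0)$ |
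|---|---|---|---|---|---|---|
| $0.2$ | $(0,\,0.6,\,0.4)$ | $1/5$ | $0.192$ | $0.392$ | $0.1668\ldots$ | $0.1758\ldots$ |
| $0.08$ | $(0.5,\,0.4,\,0.1)$ | $1/16$ | $0.078125$ | $0.159375$ | $0.5964\ldots$ | $0.5978\ldots$ |

The second row has $p<p^*$. It therefore also refutes the claim in [1, Corollary 1.1] that $O(1)$ bits attain the Hamming bound on all of $[0,p^*]$.

We next state what we can achieve.

**Theorem 2 (Lower Bounds).** *Let $q\ge2$, $p,r\ge0$ and $2p+r<\theta$.*

*(a) $C_q^{O(1)}(p,r)\ge G_q(p,r)$, where $G_q(p,r)=D(\beta+p/\theta,\ p)>0$.*

*(b) $C_q^{\rm full}(p,r)\ge F_q(p,r)$. For each rate below $F_q(p,r)$, it suffices that Bob report his received symbols in a constant number of batches.*

When $p=0$ and $\beta>0$, both $F_q$ and $G_q$ equal $\beta$. Together with Corollary 1.1, this proves the following cases of the claimed theorem.

**Corollary 2.1 (Exact Cases).** *$C_q^{O(1)}(p,r)=F_q(p,r)$ if $p=0$ or $2p+r\ge\theta$. The capacity is positive if and only if $2p+r<\theta$.*

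Part (b) also restores the full-feedback half of [1, Corollary 1.1], whose proof there relied on the false lower bound.

**Corollary 2.2 (Full Feedback).** *For $q\ge2$ and $0\le p\le p^*$, we have $C_q^{\rm full}(p,0)=1-H_q(p)$.*

The proof is in Appendix B.

### D. Related Work

The closest work is [1]. From it we take the model, the random code divided into chunks, and Bob's choice of an index that separates a short list of messages. It also combines Ramsey's theorem with the Plotkin bound, and multicolor Ramsey theory was applied to limited feedback earlier in [5]. We use no lemma of either paper.

Chen, Jaggi and Langberg [8] showed that (1) is the capacity against a causal adversary when a vanishing error probability is allowed. The babble-and-push attack is due to Dey, Jaggi, Langberg and Sarwate [7]. Our attack adds a middle stage, which carries the Elias–Bassalygo argument [12] over to codes with little feedback. It also uses Berlekamp's volume count [3] and the bounds of Plotkin [10] and Johnson [11]. Our list-size estimate is the usual one for random codes [13].

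For $q=2$, Corollary 2.2 follows from [3], [4]. For $q\ge3$, Ahlswede, Deppe and Lebedev [6] attained the Hamming bound at a countable set of error fractions. A recent account of this literature is in [9].

### E. Organization & Notation

Section II fixes the model. Sections III and IV prove Theorem 2. Section V proves Theorem 1 and can be read directly after Section II.

Put $[n]=\{1,\dots,n\}$, $\mathcal Q=\mathbb Z/q\mathbb Z$ and $\mathcal Y=\mathcal Q\cup\{?\}$. The distance $d_H$ counts disagreements at unerased positions, and $\circ$ denotes concatenation.

For $u>0$ we have $D(u,e)=u\,h(e/u)$, where $h(x)=1-H_q(\min\{x,\theta\})$ is convex, nonincreasing and takes values in $[0,1]$. Hence $D$ is continuous, homogeneous of degree one, subadditive, nondecreasing in $u$ and nonincreasing in $e$. Since $D(s,0)=s$ and $D(s,\theta s)=0$, subadditivity gives, for $s\ge0$,
$$D(u+s,e)\le D(u,e)+s,\qquad D(u+s,e+\theta s)\le D(u,e).\tag{5}$$

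For integers $\ell,e\ge0$, let $V(\ell,e)$ be the fraction of $\mathcal Q^\ell$ that lies in a Hamming ball of radius $e$. The standard binomial estimates [14] give
$$\frac{q^{-D(\ell,e)}}{\ell+1}\le V(\ell,e)\le q^{-D(\ell,e)}.\tag{6}$$

## II. Channel Model

### A. Codes with Feedback

The model is that of [1]. Codes are deterministic, and the adversary knows both the code and the message $m\in\mathcal M$. At prescribed times Bob sends functions of the symbols he has received so far.

For $\mathbf y\in\mathcal Y^n$, let $f(\mathbf y)$ be the entire sequence of feedback that Bob sends while receiving $\mathbf y$. Let $\mathcal C(m;z)\in\mathcal Q^n$ be Alice's transmission when her message is $m$ and the feedback sequence is $z$. Write
$$\mathbf x(m,\mathbf y)=\mathcal C(m;f(\mathbf y)).$$
A code with $B$ feedback bits has two properties.

- **(P1)** The $i$th symbol of $\mathbf x(m,\mathbf y)$ depends only on $m$ and $y_1,\dots,y_{i-1}$.
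- **(P2)** The map $f$ takes at most $K=2^B$ values.

With full feedback, any rule satisfying (P1) is allowed.

### B. Capacity

Call $m$ *consistent* with $\mathbf y$ if $\mathbf y$ has at most $rn$ erasures and $d_H(\mathbf x(m,\mathbf y),\mathbf y)\le pn$.

The true message is always consistent with the received word. Conversely, if Alice holds a message $m$ consistent with $\mathbf y$, the adversary can make Bob receive $\mathbf y$. It erases the positions with $y_i={?}$ and adds the fixed offset $y_i-x_i(m,\mathbf y)$ at the others. This pattern respects both budgets, and by (P1) and induction on $i$ it produces $\mathbf y$.

Thus **zero-error decoding is possible if and only if no $\mathbf y$ is consistent with two messages.** A rate $R$ is achievable if such codes exist with $|\mathcal M|\ge q^{Rn}$ for all large $n$.

## III. Achievability Scheme

We describe two versions of one scheme. Scheme A uses $O(1)$ feedback bits, and Scheme B uses full feedback. Fix $R\in(0,1]$ and $\epsilon\in(0,1/2)$, and let $|\mathcal M|=\lceil q^{Rn}\rceil$.

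### A. Feedback Times

Put $T=\lceil1/\epsilon\rceil$, $\ell=\lfloor n/T\rfloor$ and $L=\lceil2/\epsilon\rceil$. Alice sends $T$ chunks of length $\ell$ and pads with fewer than $T$ zeros. Bob speaks after each of the first $T-1$ chunks.

### B. Sub-codewords

Call two words of $\mathcal Q^\ell$ *far* if their distance is at least $(\theta-\epsilon)\ell$. Say that $\mathbf x\in\mathcal Q^t$ *fits* $\mathbf y\in\mathcal Y^t$ if
$$D\bigl(u,d_H(\mathbf x,\mathbf y)\bigr)\ge(R+\epsilon)n,$$
where $u$ is the number of unerased symbols of $\mathbf y$.

The code consists of words $\mathbf c_k(m,j)\in\mathcal Q^\ell$, indexed by $k\in[T]$, $m\in\mathcal M$ and $j\in[Z]$, where $Z$ is a constant. We require three conditions for every $k\in[T]$.

- **(C1)** For each $\mathbf y\in\mathcal Y^{k\ell}$, at most $L$ messages $m$ admit indices $j_1,\dots,j_k$ for which $\mathbf c_1(m,j_1)\circ\cdots\circ\mathbf c_k(m,j_k)$ fits $\mathbf y$.
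- **(C2)** For each set $S$ of at most $L$ messages, some $j$ makes the words $\mathbf c_k(m,j)$, $m\in S$, pairwise far.
- **(C3)** For each message $m$ and each set $W\subseteq\mathcal Q^\ell$ of at most $L$ words, some $j$ makes $\mathbf c_k(m,j)$ far from every word of $W$.

### C. Feedback and Encoding Functions

After $k$ chunks, where $0\le k\le T$, Bob forms the list $\mathcal L_k$ of messages $m$ for which the first $k\ell$ symbols of $\mathbf x(m,\mathbf y)$ fit the first $k\ell$ received symbols. Then $\mathcal L_0=\emptyset$, and $|\mathcal L_k|\le L$ by (C1). For $k<T$, let $j_{k+1}$ be the least index that (C2) provides for $\mathcal L_k$ in chunk $k+1$. In particular, $j_1=1$.

**Scheme A.** Bob sends $j_{k+1}$, and Alice transmits $\mathbf c_{k+1}(m,j_{k+1})$. The total feedback is $(T-1)\lceil\log_2Z\rceil$ bits.

**Scheme B.** Bob reports the chunk he received, so Alice can compute $\mathcal L_k$ and $j_{k+1}$. If $m\in\mathcal L_k$, she acts as in Scheme A. Otherwise she transmits the first word $\mathbf c_{k+1}(m,j)$ that is far from all the words $\mathbf c_{k+1}(m',j_{k+1})$, $m'\in\mathcal L_k$. Such a word exists by (C3).

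### D. Decoding

Bob outputs a message consistent with the received word.

### E. Relationship to the Scheme of [1]

The encoder of [1] is essentially that of Scheme A. It separates two messages only once *both* have been listed.

The error in [1] is in the proof of Lemma 11, in the part showing $t^*\ge t^{**}$. Step (e) applies the Feedback Distance Condition to the true message $m$ and a listed message $m'$, in every chunk after time $t^*$. In the case under consideration, however, $m$ is first listed at the later time $t^{**}$. The condition says nothing about this pair between those two times.

Scheme B supplies the missing separation, because Alice knows the list. Corollary 1.1 shows that no repair using $O(1)$ bits can reach (1) in general.

## IV. Proof of Theorem 2: Lower Bounds

### A. Overview of Achievability Proof

We first construct the code. We then suppose that two messages are consistent with one received word, and look at the last time the scheme did not guarantee their separation. A single count of errors and erasures after that time proves both parts of the theorem.

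### B. Existence of a Good Code

**Lemma 1.** *Let $Z=\lceil T(L+1)\epsilon^{-2}\ln q\rceil$. For all large $n$, there are words satisfying (C1)–(C3).*

*Proof.* Choose all the words independently and uniformly.

By (6) and the monotonicity of $D$ in $e$, a uniform word fits a given $\mathbf y$ with probability at most $q^{-(R+\epsilon)n}$. Each message has at most $Z^T$ index sequences, and different messages are independent. So (C1) fails with probability at most
$$T(q+1)^n\left(|\mathcal M|\,Z^Tq^{-(R+\epsilon)n}\right)^{L+1}\le T(2Z^T)^{L+1}q^{2n-\epsilon(L+1)n}.$$
This tends to zero because $\epsilon(L+1)>2$.

By Hoeffding's inequality [15], a uniform word fails to be far from a fixed word with probability at most $\exp(-2\epsilon^2\ell)$. In any one instance of (C2) or (C3), each index $j$ therefore fails with probability at most $L^2\exp(-2\epsilon^2\ell)$, independently of the other indices. There are at most $2Tq^{(L+1)n}$ instances with $S$ or $W$ nonempty. The probability that some instance fails is at most
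$$2Tq^{(L+1)n}L^{2Z}\exp(-2\epsilon^2\ell Z),$$
which tends to zero by the choice of $Z$. ∎

### C. Uniqueness of the Consistent Message

Let $n$ be large, and suppose that distinct messages $m,m'$ are consistent with $\mathbf y$. Call $k\in\{0,\dots,T\}$ *protected* if $\mathcal L_k$ contains both messages (Scheme A) or at least one of them (Scheme B). If $k<T$ is protected, the $(k+1)$st chunks of $\mathbf x(m,\mathbf y)$ and $\mathbf x(m',\mathbf y)$ are far.

Let $k$ be the largest unprotected index, which exists because $\mathcal L_0=\emptyset$. Put $t=k\ell$. Among the first $t$ positions, let $u$ be the number that are unerased, and let $e,e'\le pn$ be the numbers of errors for $m$ and $m'$.

The two transmissions are far in chunks $k+2,\dots,T$. These chunks cover all but at most $\ell+T\le2\epsilon n$ of the last $n-t$ positions. Hence the transmissions disagree in at least $\theta(n-t)-3\epsilon n$ positions after time $t$. Each such position is an erasure, an error for $m$, or an error for $m'$. Therefore
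$$\theta(n-t)-3\epsilon n\le(pn-e)+(pn-e')+\bigl(rn-(t-u)\bigr).$$
Using $t-u\ge\theta(t-u)$ and $\theta\ge1/2$, we obtain
$$u+6\epsilon n\ge\beta n+\frac{e+e'}{\theta}.\tag{7}$$

In Scheme A, name the messages so that $m\notin\mathcal L_k$. In Scheme B neither is listed, and we name them so that $e\le e'$. In both cases $D(u,e)<(R+\epsilon)n$, so (5) and (7) give
$$(R+7\epsilon)n>D\Bigl(\beta n+\frac{e+e'}{\theta},\ e\Bigr).\tag{8}$$

In Scheme A, use $e'\ge0$ and then the second inequality in (5). The right side of (8) is at least
$$D(\beta n+e/\theta,\ e)\ge D(\beta n+pn/\theta,\ pn)=nG_q(p,r).$$
In Scheme B, use $e'\ge e$. The right side of (8) is at least
$$D(\beta n+2e/\theta,\ e)\ge nF_q(p,r).$$

Thus Scheme A has zero error whenever $R\le G_q(p,r)-7\epsilon$, and Scheme B has zero error whenever $R\le F_q(p,r)-7\epsilon$. Since $\epsilon$ is arbitrary, both bounds follow. Finally, $G_q(p,r)>0$ because $p<\theta(\beta+p/\theta)$. ∎

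## V. Proof of Theorem 1: Upper Bound

### A. Overview of Converse Proof

Given a code with too many messages, we construct a word consistent with two messages $m$ and $m'$. The word has three segments, of lengths about $\sigma_1n$, $\sigma_2n$ and $\sigma_3n$.

1. **Babble.** Bob receives a word within relative distance $\rho$ of both transmissions.
2. **Copy.** Bob receives exactly the transmission of $m'$. This is within relative distance about $J(\rho)$ of the transmission of $m$.
3. **Push.** The transmissions disagree in a fraction at most about $\theta$ of the positions. Each disagreement costs one error or one erasure.

Babbling and copying reduce the set of usable messages at the same exponential rate. For $\rho>0$, copying costs fewer errors in total, since $J(\rho)<2\rho$. This saving is what breaks (1). The whole cost of copying falls on $m$, which accounts for condition (2).

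### B. Two Combinatorial Facts

**Lemma 2 (Plotkin and Johnson Bounds).** *Among any $L\ge2$ words of $\mathcal Q^\ell$, repetitions allowed, some two are within distance $\frac{L}{L-1}\theta\ell$. If the words lie in a ball of radius $\rho\ell$ with $\rho\le\theta$, some two are within distance $\frac L{L-1}J(\rho)\ell$.*

*Proof.* Let $\mathbf w$ be the center of the ball, or any word for the first claim. Let $\rho_i$ be the fraction of the words that differ from $\mathbf w$ at position $i$. Draw two of the $L$ words independently and uniformly. By Cauchy–Schwarz, they differ at position $i$ with probability at most
$$1-(1-\rho_i)^2-\frac{\rho_i^2}{q-1}=J(\rho_i).$$
The function $J$ is concave, increases on $[0,\theta]$ and has maximum $\theta$. So the expected distance is at most $\theta\ell$, and it is at most $J(\rho)\ell$ if the $\rho_i$ have mean at most $\rho$. Conditioning on drawing different indices multiplies the expectation by $L/(L-1)$. ∎

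We also use **Ramsey's theorem** [16]: for all positive integers $c$ and $L$ there is $N(c,L)$ such that, whenever the pairs of a set of at least $N(c,L)$ elements are colored with $c$ colors, some $L$ elements have all their pairs of one color.

### C. Analysis of the Attack

Fix $B$ and $\epsilon\in(0,1)$. In this section put $K=2^B$, $L=1+\lceil1/\epsilon\rceil$ and $N=N(K+1,L)$. These are constants, and $L/(L-1)\le1+\epsilon$.

Take a zero-error code with $B$ feedback bits and large length $n$. Split the positions into consecutive segments of lengths $n_1,n_2,n_3$, where
$$n_2=\lfloor(1-\epsilon)\sigma_2n\rfloor,\qquad n_3=\lfloor(1-\epsilon)\sigma_3n\rfloor,\qquad n_1=n-n_2-n_3.$$
The segments need not align with the feedback times. Put $e_1=\lfloor\sigma_1\rho n\rfloor$ and $e_2=\lfloor\rho n_2\rfloor$.

**Step 1: Babble.** Fix a message. By (P1), each additive noise pattern in $\mathcal Q^{n_1}$ determines a received first segment, and that segment determines the pattern. So exactly a fraction $V(n_1,e_1)$ of the possible received segments in $\mathcal Q^{n_1}$ correspond to at most $e_1$ errors.

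By averaging, there are a word $\mathbf a\in\mathcal Q^{n_1}$ and a set $\mathcal M_1$ of at least $|\mathcal M|V(n_1,e_1)$ messages, each of which incurs at most $e_1$ errors when Bob receives $\mathbf a$.

**Step 2: Copy.** For $m\in\mathcal M_1$, let $\mathbf b_m\in\mathcal Q^{n_2}$ be Alice's second segment when she holds $m$, Bob has received $\mathbf a$, and the second segment is noiseless. Put $\mathbf y_m=\mathbf a\circ\mathbf b_m\circ0^{n_3}$. By (P1), the second segment of $\mathbf x(m,\mathbf y_m)$ is $\mathbf b_m$.

By (P2), $f(\mathbf y_m)$ takes a single value $z^*$ on a set $\mathcal M_2\subseteq\mathcal M_1$ of at least $|\mathcal M_1|/K$ messages. For $m,m'\in\mathcal M_2$,
$$\mathbf x(m,\mathbf y_{m'})=\mathcal C(m;z^*)=\mathbf x(m,\mathbf y_m).$$
Applying (P1) again, we find that for $m,m'\in\mathcal M_2$,
$$\text{if }\mathbf y\text{ begins with }\mathbf a\circ\mathbf b_{m'},\text{ then the second segment of }\mathbf x(m,\mathbf y)\text{ is }\mathbf b_m.\tag{9}$$
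In other words, the adversary can replace $\mathbf b_m$ by $\mathbf b_{m'}$ without changing what Alice sends in this segment.

Now average over the centers of balls of radius $e_2$ in $\mathcal Q^{n_2}$. This gives a set $\mathcal M_3\subseteq\mathcal M_2$ whose words $\mathbf b_m$ lie in one such ball, with
$$|\mathcal M_3|\ge|\mathcal M|\,V(n_1,e_1)\,V(n_2,e_2)/K.\tag{10}$$

**Step 3: Choose a pair.** Suppose that $|\mathcal M_3|\ge N$. Let $\mathcal C^{(3)}(m;z)$ denote the third segment of $\mathcal C(m;z)$. We claim that some distinct $m,m'\in\mathcal M_3$ satisfy
$$d_H(\mathbf b_m,\mathbf b_{m'})\le(1+\epsilon)J(\rho)\,n_2,\tag{11}$$
$$d_H\bigl(\mathcal C^{(3)}(m;z),\mathcal C^{(3)}(m';z)\bigr)\le(1+\epsilon)\theta\,n_3\quad\text{for every value }z\text{ of }f.\tag{12}$$
These are at most $K+1$ inequalities. If every pair violates one of them, color each pair by one that it violates. Ramsey's theorem then gives $L$ messages whose pairs all violate the same inequality, contrary to Lemma 2. Fix a pair satisfying (11) and (12).

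**Step 4: Push.** Begin $\mathbf y$ with $\mathbf a\circ\mathbf b_{m'}$. Let $E$ and $E'$ be the numbers of errors so far for $m$ and $m'$. By Step 1, (9) and (11),
$$E\le\bigl(\sigma_1\rho+\sigma_2J(\rho)\bigr)n,\qquad E'\le\sigma_1\rho\,n.$$
Three budgets remain:
$$\lfloor pn\rfloor-E,\qquad\lfloor pn\rfloor-E',\qquad\lfloor rn\rfloor.$$
By (2), they are nonnegative integers. By (3), their sum is at least $\max\{0,\sigma_3\theta n-3\}$. For large $n$, the sum is therefore at least
$$(1-\epsilon^2)\sigma_3\theta n\ge(1+\epsilon)\theta n_3.$$

Complete $\mathbf y$ one symbol at a time. By (P1), the symbols already chosen determine the next transmitted symbol for each of $m$ and $m'$.

- If the two symbols agree, deliver the common symbol.
- If they differ, spend one unit of any nonempty budget. The three budgets pay, respectively, for delivering the symbol of $m'$, the symbol of $m$, and an erasure.
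- If they differ and all three budgets are empty, deliver $0$.

For the completed word, the number of disagreements encountered equals the left side of (12) with $z=f(\mathbf y)$. This is at most the sum of the budgets, so the last case never occurs. Hence both $m$ and $m'$ are consistent with $\mathbf y$, which is impossible for a zero-error code.

**Step 5: Bound the rate.** We have shown that $|\mathcal M_3|<N$. By (10) and (6),
$$\frac1n\log_q|\mathcal M|\le D\Bigl(\frac{n_1}n,\frac{e_1}n\Bigr)+D\Bigl(\frac{n_2}n,\frac{e_2}n\Bigr)+\frac1n\log_q\bigl(KN(n+1)^2\bigr).$$
Let $n\to\infty$ and then $\epsilon\to0$. By continuity of $D$, the right side tends to
$$D(\sigma_1,\sigma_1\rho)+D(\sigma_2,\sigma_2\rho)=(\sigma_1+\sigma_2)\bigl(1-H_q(\rho)\bigr).$$
This limit does not depend on $B$, which proves Theorem 1. ∎

## VI. Conclusion

The formula of [1] is not, in general, the zero-error capacity with $O(1)$-bit feedback. For $2p+r<\theta$ we have proved
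$$G_q(p,r)\le C_q^{O(1)}(p,r)\le F_q(p,r)\le C_q^{\rm full}(p,r).$$
The first two inequalities are equalities when $p=0$. The second is strict when $p>(1-r/\theta)\,p^*$.

We have not determined $C_q^{O(1)}(p,r)$ when $p>0$ and $2p+r<\theta$. In particular, we do not know whether $O(1)$ bits attain the Hamming bound for very small $p>0$. The lower estimate in the large-alphabet result [1, Corollary 1.2] also rests on the false lower bound, and we do not recover it for $p>0$.

## Appendix A: The Minimizer in (1)

**Lemma 3.** *Let $\beta>0$. If $p\le(1-r/\theta)\,p^*$, the minimum in (1) is attained at $\bar p=p$. Otherwise it is attained at some $\bar p\in(0,p)$, and*
$$F_q(p,r)=\beta\,\frac{1-H_q(p^*)}{1-2p^*/\theta}.$$

*Proof.* The substitution $\rho=\bar p/(\beta+2\bar p/\theta)$ maps $[0,p]$ increasingly onto $[0,\,p/(1-r/\theta)]$, which lies in $[0,\theta/2)$. It turns the objective into $\beta g(\rho)$, where
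$$g(\rho)=\frac{1-H_q(\rho)}{1-2\rho/\theta}.$$
The derivative $g'$ has the sign of
$$\psi(\rho)=\frac2\theta\bigl(1-H_q(\rho)\bigr)-\Bigl(1-\frac{2\rho}\theta\Bigr)H_q'(\rho)=\frac2\theta\log_q\bigl(q(1-\rho)\bigr)-\log_q\frac{(q-1)(1-\rho)}{\rho}.$$
On $(0,\theta/2)$ we have $\psi'=-(1-2\rho/\theta)H_q''>0$. Also $\psi(0^+)=-\infty$ and $\psi(\theta/2)>0$. So $\psi$ has exactly one zero in this interval, and the equation $\psi=0$ rearranges to (4). Thus $g$ decreases up to $p^*$ and increases after it. ∎

## Appendix B: Proofs of Corollaries 1.1 and 2.2

*Proof of Corollary 1.1.* If $\beta\le0$, apply Theorem 1 with $\sigma_3=1$ and $\rho=0$.

Suppose that $\beta>0$. Let $\bar p$ be the minimizer from Lemma 3. Put $\alpha=\beta+2\bar p/\theta\in(0,1]$ and $\rho=\bar p/\alpha<\theta/2$, and take
$$(\sigma_1,\sigma_2,\sigma_3)=(\alpha,\,0,\,1-\alpha).$$
Then (2) reads $\bar p\le p$, and (3) holds with equality. Theorem 1 gives the bound $\alpha(1-H_q(\rho))=F_q(p,r)$.

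Now suppose also that $p>(1-r/\theta)\,p^*$. Then $0<\bar p<p$, so $\rho>0$ and (2) is strict. For small $\eta>0$, put $\delta=\eta\rho^2/\theta^2$ and take
$$(\sigma_1,\sigma_2,\sigma_3)=(\alpha-\eta-\delta,\ \eta,\ 1-\alpha+\delta).$$
These numbers are nonnegative and (2) still holds, provided $\eta$ is small enough. The left side of (3) changes by
$$-2\rho(\eta+\delta)+\eta J(\rho)+\theta\delta=-2\rho\delta<0,$$
so (3) holds as well. Theorem 1 now gives
$$C_q^{O(1)}(p,r)\le(\alpha-\delta)\bigl(1-H_q(\rho)\bigr)<F_q(p,r).\qquad∎$$

*Proof of Corollary 2.2.* For $p\le p^*$, Lemma 3 gives $F_q(p,0)=1-H_q(p)$, so the lower bound is Theorem 2(b).

For the upper bound, the count in Step 1 of Section V-C uses only (P1). Applied to all $n$ positions, it shows that each message is consistent with a fraction $V(n,\lfloor pn\rfloor)$ of $\mathcal Q^n$. In a zero-error code these sets of words are disjoint, so $|\mathcal M|\,V(n,\lfloor pn\rfloor)\le1$. Now apply (6). ∎
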